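\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title[Code size in $b$-symbol read channels]{Code Size in $b$-symbol Read Channels: Exact Asymptotics for Distances from $2b+1$ to $3b$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $b$-symbol read channel outputs all cyclic windows of $b$ consecutive symbols of a stored word. Let $A_b(n,d,q)$ be the largest size of a code of length $n$ over $\F_q$ with minimum $b$-symbol distance at least $d$. We ask when the sphere-packing bound on this quantity is attained, for a fixed prime power $q$, fixed $b\geq 2$ and $d$, and $n\to\infty$. For $2b<d\leq 3b$, and also for $d=3b+1$ when $q=2$, we prove that the bound is asymptotically exact through all lengths:
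$$A_b(n,d,q)=(1+o(1))\,\frac{q^{\,n+b-\lfloor (d-1)/2\rfloor}}{(q-1)n}.$$
Linear codes achieve this along a sequence of lengths, and for them the range is sharp: at every other distance with $2b<d\leq 4b$ they miss the bound by a power of $n$. We find this power at the first such binary distance, $d=3b+2$, where the least redundancy of a linear code is $(1.0889\ldots+o(1))\log_2 n$. Nonlinear codes, in contrast, stay within a factor $n^{o(1)}$ of the bound for all $2b<d\leq 4b$.
\end{abstract}

\maketitle

\section{Introduction}
The largest size $A_H(n,d,q)$ of a $q$-ary code of length $n$ and minimum Hamming distance $d$ is rarely known, even up to a factor $1+o(1)$. The main exception is $d=3$. Hamming codes meet the Sphere-Packing Bound at special lengths, and Kabatyanskii and Panchenko \cite{KP} proved that, over a finite field, this bound is asymptotically exact through all lengths. Already for $d=4$ it is not, because $A_H(n,4,q)\leq A_H(n-1,3,q)$.

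The $b$-symbol distance counts the cyclic windows of length $b$ in which two words differ. It was introduced by Cassuto and Blaum \cite{CB} for $b=2$ and by Yaakobi, Bruck and Siegel \cite{YBS} for larger $b$, as a model of storage media whose symbols cannot be read one at a time. The corresponding largest code size is $A_b(n,d,q)$. The Sphere-Packing and Gilbert--Varshamov Bounds on it are given in \cite{CB,SF}, and the Singleton Bound in \cite{Chee,DZG}. For $b=2$, the Johnson Bound, the Linear Programming Bound and a recurrence relation appear in \cite{EGY,CL}. Verma, Patanker and Singh \cite{VPS} extended these to all $b$. They closed by asking whether the Sphere-Packing and Gilbert--Varshamov Bounds can be improved, and whether codes meeting their bounds can be constructed.

We study these questions for fixed $q,b,d$ and growing $n$. The Sphere-Packing Bound is trivial for $d\leq 2b$. For $2b<d\leq 4b$ it has order $q^n/n$, whereas the Gilbert--Varshamov Bound of \cite{SF} is $O(q^n/n^2)$. (The variant stated in \cite[Corollary 4.10]{VPS} cannot hold here, since its right-hand side exceeds $q^n$ for large $n$.) Binary cyclic Hamming codes meet the Sphere-Packing Bound for $b=2$ and $d=5$ \cite{CB}, and Elishco, Gabrys and Yaakobi \cite{EGY} gave improved binary constructions for pair distances $6$, $7$ and $10$. For general $2b<d\leq 3b$ one can use the optimum cyclic codes of \cite{AMOT,AG} that correct a burst of length $d-2b$. These exist only at sparse lengths, and they fall short of the bound by a factor of about $q^{\lceil (d-1)/2\rceil-b}$.

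In this paper, we show that the Sphere-Packing Bound is asymptotically exact, through all lengths, for every prime power $q$, every $b\geq2$ and every $2b<d\leq 3b$. The same holds for $d=3b+1$ if $q=2$. Even distances are included, in contrast with the Hamming metric. Among the distances $2b<d\leq4b$, these are precisely the ones at which linear codes can approach the bound. At the others, linear codes lose a power of $n$ and nonlinear codes do not. For $q=2$ and $d=3b+2$, which includes pair distance $8$, we determine that power. Table \ref{tab} lists the results. We do not find the exact order of $A_b(n,d,q)$ in its last two rows, and we give no constructions for $d>4b$.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Distance} & \textbf{All codes} & \textbf{Linear codes}\\
\hline
$2b<d\leq 3b$, or & tends to $1$ & has upper limit $1$\\
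$q=2$ and $d=3b+1$ & Theorem \ref{main} & Theorem \ref{linear}\\
\hline
$q=2$ and $d=3b+2$ & $n^{-o(1)}$ & $n^{-0.0889\ldots+o(1)}$\\
 & Theorem \ref{nonlinear} & Theorem \ref{exact}\\
\hline
all other cases & $n^{-o(1)}$ & $O(n^{-c})$, $c=c(q)>0$\\
with $3b<d\leq 4b$ & Theorem \ref{nonlinear} & Theorem \ref{loss}\\
\hline
\end{tabular}
\medskip
\caption{Largest code size divided by the Sphere-Packing Bound, for fixed $q$, $b\geq2$ and $d$, as $n\to\infty$.}
\label{tab}
\end{table}

The proofs build on several earlier ideas. We prescribe the cyclotomic classes of syndromes, as Wilson \cite{Wilson} did for difference families and as was done in \cite{AMOT,AG} for burst-correcting codes. What is added here is that all long bursts can share one small class, provided the code is quasi-cyclic of large index. To reach all lengths we concatenate with a code over a prime field, following \cite{KP}, with a new treatment of the bursts that cross a block boundary. The results beyond $3b$ use the polynomial method \cite{CLP,EG,BCC}, Behrend's sets \cite{Behrend} and the hashing of Coppersmith and Winograd \cite{CW}. The same hashing gives large tricolored sum-free sets \cite{FK,KSS}. A separation between linear and nonlinear codes was proved by Yekhanin \cite{Yek} for Hamming distance four and $q>2$, also from cap sets and Behrend's construction. In the $b$-symbol metric it occurs for binary codes too.

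Section \ref{pre} contains definitions and the known results that we use. Section \ref{seclin} constructs the linear codes, and Section \ref{secall} proves the main theorem. Section \ref{secbeyond} treats the distances beyond $3b$.

\section{Preliminaries}\label{pre}
Throughout, $q$ is a power of a prime $p$, and $b\geq2$ and $d>2b$ are integers. All three are fixed, and implied constants may depend on them. The positions of a word $x=(x(0),\dots,x(n-1))$ are taken modulo $n$.

\begin{definition}[$b$-symbol weight]
For $x,y\in\F_q^n$, let
$$w_b(x)=|\{0\leq i<n : (x(i),\dots,x(i+b-1))\neq 0\}|$$
and $d_b(x,y)=w_b(x-y)$. For a code $C\subseteq\F_q^n$, let $d_b(C)$ be the least distance between two distinct codewords.
\end{definition}

Suppose that $0<w_b(z)<n$. Cutting $z$ at every cyclic run of at least $b-1$ zeros writes it as a sum $z_1+\dots+z_k$ of nonzero words with disjoint supports, which we call its \emph{pieces}. Let $e_v$ be the number of steps from the first nonzero position of $z_v$ to the last. Exactly $b+e_v$ windows meet the support of $z_v$, and no window meets two pieces. Hence
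\begin{equation}\label{pieces}
w_b(z)=kb+e_1+\dots+e_k.
\end{equation}

For $d\leq 4b$, put
$$t=\lfloor (d-1)/2\rfloor,\qquad j=t-b,$$
so that $0\leq j<b$. By \eqref{pieces}, for large $n$ a nonzero word has weight at most $t$ exactly when it is supported on $j+1$ consecutive positions. A ball of radius $t$ therefore has size $B_b(n,t)=1+n(q-1)q^j$, and the Sphere-Packing Bound reads
\begin{equation}\label{sp}
A_b(n,d,q)\leq \frac{q^n}{1+n(q-1)q^j}.
\end{equation}
The \emph{density} of a code $C$ with $d_b(C)\geq d$ is $|C|B_b(n,t)/q^n$. We write $r_b(n,d,q)$ for the least redundancy of a linear code of length $n$ over $\F_q$ with minimum $b$-symbol distance at least $d$.

\begin{definition}
The distance $d$ is \emph{admissible} if $2b<d\leq 3b$, or if $q=2$ and $d=3b+1$.
\end{definition}

We use the following three known results.

\begin{lemma}[Weil; see {\cite[Theorem 5.41]{LN}}]\label{weil}
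Let $\chi$ be a multiplicative character of order $m>1$ of a finite field $F$, with $\chi(0)=0$. If $f\in F[x]$ has at most $k$ distinct roots in its splitting field and is not a constant times an $m$-th power, then $|\sum_{x\in F}\chi(f(x))|\leq (k-1)|F|^{1/2}$.
\end{lemma}

\begin{lemma}[\cite{BCC}; see also \cite{KSS}]\label{slice}
Let $(x_i,y_i,z_i)$, $1\leq i\leq M$, be triples of vectors in $\F_p^r$ such that $x_i+y_{i'}+z_{i''}=0$ if and only if $i=i'=i''$. Then $M\leq 3\Gamma_p^{\,r}$, where
$$\Gamma_p=\min_{0<x<1}\frac{1+x+\dots+x^{p-1}}{x^{(p-1)/3}}<p.$$
In particular, $\Gamma_2=(27/4)^{1/3}$.
\end{lemma}

\begin{lemma}[Behrend's construction \cite{Behrend}]\label{behrend}
For fixed $A$ and $N\to\infty$, there is a set $U\subseteq\{1,\dots,N\}$ of size $N^{1-o(1)}$ in which every equation $au+a'u'=(a+a')u''$ with integers $1\leq a,a'\leq A$ has only the solutions $u=u'=u''$.
\end{lemma}

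Behrend treats $A=1$. For general $A$ one takes the digits smaller than $1/(2A)$ times the base, so that no carries occur, and again keeps the digit vectors on one sphere.

\section{Linear codes approaching the sphere-packing bound}\label{seclin}
In this section and the next, $d$ is admissible. A \emph{burst} is a nonzero word supported on $d$ cyclically consecutive positions. It is \emph{short} if it is supported on $j+1$ cyclically consecutive positions, and \emph{long} otherwise.

If $q=2$ and $j\geq1$, let $\psi(x)\in\F_2$ be the sum of the entries of $x$, and put $\nu=2$. In all other cases, let $\psi=0$ and $\nu=1$. Put $\mu=q^j/\nu$. The first lemma shows that two long bursts never need to be told apart.

\begin{lemma}\label{criterion}
Let $n\geq 2d$, and let $S$ be a map defined on $\F_q^n$. Suppose that, for every $y\in\F_q^n$,
\begin{enumerate}[(i)]
\item $S(y+z)\neq S(y)$ for every burst $z$;
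\item $S(y+z)\neq S(y+z')$ for all bursts $z\neq z'$ such that $z$ is short and $\psi(z)=\psi(z')$.
\end{enumerate}
Then every code $C$ on which $S$ and $\psi$ are constant has $d_b(C)\geq d$.
\end{lemma}
\begin{proof}
Suppose that $c,c'\in C$ and $0<w_b(c'-c)<d$. By \eqref{pieces}, the pieces $z_1,\dots,z_k$ of $c'-c$ are bursts, and $k\leq3$. We consider three cases.
\begin{itemize}
\item If $k=1$, then (i) fails.
\item If $k=2$, then $e_1+e_2\leq d-1-2b\leq 2j+1$, so we may assume that $z_1$ is short. Then (ii) fails for $y=c+z_1$, $z=-z_1$ and $z'=z_2$.
\item If $k=3$, then $q=2$, $d=3b+1$, $j=\lfloor b/2\rfloor\geq1$ and $e_1=e_2=e_3=0$. Thus $c'-c$ has Hamming weight three, and $\psi(c)\neq\psi(c')$.\qedhere
\end{itemize}
\end{proof}

The next lemma is a standard consequence of Weil's bound, in the spirit of \cite{Wilson}.

\begin{lemma}\label{cosets}
Fix $m\geq2$ and $k\geq1$. Let $F$ be a finite field that is large enough in terms of $m$ and $k$, and let $H$ be a subgroup of index $m$ in $F^*$. Let $\Lambda_1,\dots,\Lambda_k$ be nonzero, pairwise non-proportional linear forms on a finite-dimensional $F$-vector space. Then for any $\gamma_1,\dots,\gamma_k\in F^*$ there is a vector $g$ with $\Lambda_i(g)\in\gamma_iH$ for all $i$.
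\end{lemma}
\begin{proof}
The polynomials $\Lambda_i(v)$ and $\Lambda_i(u)\Lambda_{i'}(v)-\Lambda_{i'}(u)\Lambda_i(v)$, $i<i'$, are nonzero, and their product has degree $k^2$. For $|F|>k^2$, choose vectors $u,v$ at which none of them vanishes. Then the polynomials $f_i(x)=\gamma_i^{-1}\Lambda_i(u+xv)$ have degree one and distinct roots. Let $\chi$ be a character with kernel $H$. Up to an error of at most $k$, the number of $x\in F$ with all $f_i(x)\in H$ is
$$m^{-k}\sum_{0\leq a_1,\dots,a_k<m}\ \sum_{x\in F}\chi\big(f_1(x)^{a_1}\cdots f_k(x)^{a_k}\big).$$
By Lemma \ref{weil}, that number is at least $m^{-k}|F|-k|F|^{1/2}-k$, which is positive for large $F$.
\end{proof}

Fix an integer $m$ coprime to $q$ such that $P=\lfloor (m-2)/\mu\rfloor\geq 2d$. Let $s_0$ be the multiplicative order of $q$ modulo $m(q-1)$. For a multiple $s$ of $s_0$, put
\begin{equation}\label{length}
F=\F_{q^s},\qquad N=\frac{q^s-1}{m(q-1)},\qquad L=PN.
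\end{equation}
We now choose the columns of a parity-check matrix. Part (b) below is needed only in Section \ref{secall}.

\begin{lemma}\label{columns}
Fix $R\geq0$, and let $s$ be a sufficiently large multiple of $s_0$. For every set $I\subseteq\{0,\dots,L-1\}$ with $|I|\leq 2d+1$, there are $h_0,\dots,h_{L-1}\in F$ and $\omega_0,\dots,\omega_{R-1}\in F$ with the following properties. Here $\sigma(z)=\sum_i z(i)h_i$ for $z\in\F_q^L$, $W$ is the $\F_q$-span of the $\omega_a$, and $X$ is the $\F_q$-span of the $h_i$ with $i\in I$.
\begin{enumerate}[(a)]
\item Every burst $z$ has $\sigma(z)\neq0$. If $z\neq z'$ are bursts, $z$ is short and $\psi(z)=\psi(z')$, then $\sigma(z)\neq\sigma(z')$.
\item The $\omega_a$ are linearly independent over $\F_q$, we have $W\cap X=\{0\}$, and no burst $z$ has $\sigma(z)\in (W\setminus\{0\})+X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ be the subgroup of index $m$ in $F^*$, and let $\alpha$ generate it. Since $|H|=N(q-1)$, the element $\alpha^N$ generates $\F_q^*$. So every element of $H$ is uniquely of the form $\kappa\alpha^u$ with $\kappa\in\F_q^*$ and $0\leq u<N$. Regard $g_0,\dots,g_{P-1},\omega_0,\dots,\omega_{R-1}$ as variables over $F$, and set
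$$h_{a+uP}=\alpha^u g_a\qquad(0\leq a<P,\ u\geq0).$$

A \emph{shape} is a vector $f\in\F_q^d$ with $f(0)=1$. It is short if $f(v)=0$ for all $v>j$, and long otherwise. For each value of $\psi$ there are exactly $\mu$ short shapes. For a shape $f$ and $0\leq a<P$, define the linear form
$$\Lambda_{a,f}=\sum_{v=0}^{d-1}f(v)h_{a+v}.$$
Since $P\geq2d$, the set of variables occurring in $\Lambda_{a,f}$ determines $a$. The coefficient of $g_a$ is $1$, and the other coefficients then determine $f$. Hence these forms are pairwise non-proportional.

Consider also all forms $\sum_a\kappa_a\omega_a+\sum_{i\in I}\kappa_i'h_i$ with $\kappa_a,\kappa_i'\in\F_q$, in which some $\kappa_a$ is nonzero and the first such coefficient is $1$. Call them \emph{auxiliary}. Distinct auxiliary forms are not proportional to one another or to any $\Lambda_{a,f}$. The total number of forms is bounded independently of $s$ and $I$.

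Name two cosets of $H$ as $H'$ and $H''$. At least $P\mu$ other cosets remain. By Lemma \ref{cosets}, we can give values to the variables so that:
\begin{itemize}
\item $\Lambda_{a,f}\in H'$ for every long shape $f$ and every $a$;
\item every auxiliary form takes its value in $H''$;
\item for each value of $\psi$, the $P\mu$ elements $\Lambda_{a,f}$, where $f$ is short and has that value of $\psi$, lie in distinct cosets other than $H'$ and $H''$.
\end{itemize}

Let $z$ be a burst starting at position $a+uP$, where $0\leq a<P$ and $0\leq u<N$, with first symbol $\kappa$. Then
$$\sigma(z)=\kappa\alpha^u\Lambda_{a,f},$$
where $f$ is obtained by reading $\kappa^{-1}z$ from its start and multiplying the entries that wrap around by $\alpha^{-N}\in\F_q^*$. Here we used $h_{i+L}=\alpha^Nh_i$. The data $(a,f,\kappa,u)$ determine $z$. Moreover, $f$ is short exactly when $z$ is, and $\psi(f)=\psi(z)$. Thus long bursts have syndromes in $H'$, and short bursts have nonzero syndromes outside $H'\cup H''$. For a short burst, $\psi(z)$ and the coset of $\sigma(z)$ determine $(a,f)$, and then $\sigma(z)$ determines $(\kappa,u)$. This proves (a).

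A nontrivial $\F_q$-combination of the $\omega_a$ plus an element of $X$ is an $\F_q^*$-multiple of the value of an auxiliary form, so it lies in $H''$. This coset contains neither $0$ nor the syndrome of a burst, which proves (b).
\end{proof}

\begin{theorem}\label{linear}
Let $d$ be admissible and $\varepsilon>0$. For infinitely many lengths there is a linear code $C$ over $\F_q$ with $d_b(C)\geq d$ and density at least $1-\varepsilon$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{columns} with $R=0$ and $I=\emptyset$, and let $C\subseteq\F_q^L$ be the common kernel of $\sigma$ and $\psi$. By Lemma \ref{criterion}, $d_b(C)\geq d$. Since $|C|\geq q^L/(\nu q^s)$, the density is at least
$$\frac{L(q-1)\mu}{q^s}=\frac{P\mu}{m}\,(1-q^{-s}).$$
This exceeds $1-\varepsilon$ when $m$, and then $s$, is large.
\end{proof}

\section{Exact asymptotics of code size for all lengths}\label{secall}
The size of a linear code is a power of $q$, so linear codes cannot have density close to $1$ at all lengths. We therefore cut a word into blocks, relabel the syndrome of each block as an element of a slightly larger prime field, and impose parity checks over that field. A burst that crosses a boundary changes two labels. We arrange that such a burst changes them only by small integers, which sets it apart from the bursts in the interior of a block.

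\begin{theorem}\label{main}
Let $q$ be a prime power and $b\geq2$. Suppose that $2b<d\leq3b$, or that $q=2$ and $d=3b+1$. Then, as $n\to\infty$ through all integers,
$$A_b(n,d,q)=(1+o(1))\,\frac{q^{\,n+b-\lfloor (d-1)/2\rfloor}}{(q-1)n}.$$
\end{theorem}
\begin{proof}
The upper bound is \eqref{sp}. For the lower bound, fix $0<\varepsilon<1$. Choose $m$ as in Section \ref{seclin} with $P\mu\geq(1-\varepsilon)m$. Put $K=q^{2d+1}$, and fix $R\geq 2d+1$ with $K\leq\varepsilon q^R$. Let $n$ be large.

\smallskip
\emph{Step 1: parameters.} Let $s$ be the least multiple of $s_0$ with $s\geq(\ln n)^{1/3}$, and define $F$ and $L$ by \eqref{length}. Let $D$ be the largest integer such that $x=(n/L)^{1/D}$ is at least $(1+\varepsilon)q^s$. Then $D=\Theta(s^2)$, and maximality gives
$$\ln x<(1+1/D)\ln\big((1+\varepsilon)q^s\big).$$
Hence $x=(1+\varepsilon+o(1))q^s$. Let $Q$ be the least prime with $Q\geq x$. The prime number theorem with its classical error term gives $Q=x(1+O(s^{-3}))$. Therefore
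\begin{equation}\label{prime}
(1+\varepsilon)q^s\leq Q\leq(1+\varepsilon+o(1))q^s,\qquad \frac nL\leq Q^D\leq(1+o(1))\frac nL.
\end{equation}
Put $M=Q^D-1$ and $L_1=\lfloor n/M\rfloor-2d$. Since $L<M$, we have $n/M<L+1$. Thus $L_1+1\leq L$ and $L_1=(1-o(1))L$.

\smallskip
\emph{Step 2: the code.} Divide the $n$ positions into $M$ consecutive blocks, indexed by $u\in\Z/M\Z$, each of length $L_1+2d$ or $L_1+2d+1$. The first $d$ positions of a block form its \emph{head}, the last $d$ its \emph{tail}, and the others its \emph{core}. Apply Lemma \ref{columns} with
$$I=\{0,\dots,d-1\}\cup\{L_1-d,\dots,L_1\}.$$
In every block, assign the columns $\omega_0,\dots,\omega_{d-1}$ to the head, the columns $h_0,h_1,\dots$ in order to the core, and the columns $\omega_{d+1},\dots,\omega_{2d}$ to the tail. Let $\sigma_u(y)\in F$ be the resulting syndrome of block $u$ of a word $y$.

Extend $\omega_0,\dots,\omega_{R-1}$ to an $\F_q$-basis of $F$, and fix a bijection from $\F_q$ to $\{0,\dots,q-1\}$. Each $v\in F$ then has integer digits $v_0,\dots,v_{s-1}$. Define the injective labeling
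$$\lambda(v)=\sum_{a<R}v_aq^a+(q^R+K)\sum_{a\geq R}v_aq^{a-R}.$$
By \eqref{prime}, $0\leq\lambda(v)\leq (q^R+K)q^{s-R}-K-1\leq Q-K-1$. If $v'-v\notin W$, then the second sums for $v$ and $v'$ differ. Hence
\begin{equation}\label{large}
K<|\lambda(v')-\lambda(v)|<Q-K\qquad\text{whenever }v'-v\notin W.
\end{equation}
Let $\theta$ be a primitive element of $\F_{Q^D}$, so that $\theta$ has order $M$. Define
$$S(y)=\Big(\sum_u\lambda(\sigma_u(y)),\ \sum_u\lambda(\sigma_u(y))\,\theta^u\Big)\in\F_Q\times\F_{Q^D},$$
and let $C$ be a largest set of words on which $S$ and $\psi$ are constant.

We verify the conditions of Lemma \ref{criterion}. Fix $y$. Call a burst \emph{inner} if its support meets a core, and \emph{outer} otherwise.

\smallskip
\emph{Step 3: inner bursts.} An inner burst $z$ lies in one block $u$, and it does not meet both the head and the tail. There are two possibilities.
\begin{itemize}
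\item If $z$ lies in the core, then $\sigma_u(z)$ is nonzero and outside $(W\setminus\{0\})+X$, by Lemma \ref{columns}.
\item Otherwise $\sigma_u(z)=\omega+\xi$, where $\omega\in W\setminus\{0\}$ comes from the head or tail and $\xi\in X\setminus\{0\}$ comes from the core.
\end{itemize}
In both cases $\sigma_u(z)\notin W$. By \eqref{large},
\begin{equation}\label{inner}
S(y+z)-S(y)=(\delta,\delta\theta^u)\quad\text{for an integer $\delta$ with }K<|\delta|<Q-K.
\end{equation}
This difference is nonzero, and it determines $u$ and $\delta \bmod Q$. Since $\lambda$ is injective modulo $Q$, it determines $\sigma_u(z)$.

Now let $z,z'$ be inner bursts in block $u$ with $\sigma_u(z)=\sigma_u(z')$, where $z$ is short and $\psi(z)=\psi(z')$. They fall under the same one of the two possibilities. Under the first, $z=z'$ by Lemma \ref{columns}(a). Under the second, their components $\omega$ agree because $W\cap X=\{0\}$. So they agree outside the core and lie at the same end of the block. Then $z-z'$ is supported on $d$ consecutive positions of the core and has syndrome zero, and again $z=z'$.

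\smallskip
\emph{Step 4: outer bursts.} An outer burst $z$ lies in the union of the tail of some block $u$ and the head of block $u+1$. It changes the label of block $u$ by $\delta=q^{d+1}\delta_0$ and that of block $u+1$ by $\delta'$. Here $|\delta_0|,|\delta'|<q^d$, and they are not both zero. Thus
\begin{equation}\label{outer}
S(y+z)-S(y)=\big(\delta+\delta',\ (\delta+\delta'\theta)\theta^u\big),\qquad 0<|\delta+\delta'|<K.
\end{equation}
This includes the bursts that wrap around, because $\theta^M=1$. The difference \eqref{outer} is nonzero, and its first coordinate shows that it is not of the form \eqref{inner}.

Since $Q>2K$ and $|\delta'|<q^{d+1}/2$, the first coordinate determines $\delta$ and $\delta'$. We have $\delta+\delta'\theta\neq0$ because $\theta\notin\F_Q$, so the second coordinate then determines $u$. These data determine $\sigma_u(z)$ and $\sigma_{u+1}(z)$, and hence $z$, as the $\omega_a$ are independent.

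\smallskip
\emph{Step 5: size.} Steps 3 and 4 give both conditions of Lemma \ref{criterion}, so $d_b(C)\geq d$. Also $|C|\geq q^n/(\nu Q^{D+1})$. By \eqref{length} and \eqref{prime}, the density of $C$ is at least
$$\frac{n(q-1)\mu}{Q^{D+1}}=(1-o(1))\frac{L(q-1)\mu}{Q}\geq(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}.$$
Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\begin{corollary}
For a fixed prime power $q$ and fixed integers $b\geq2$ and $t$ with $b\leq t\leq 3b/2-1$,
$$A_b(n,2t+2,q)=(1+o(1))\,A_b(n,2t+1,q).$$
\end{corollary}

\begin{remark}
For even admissible $d$, the Johnson Bound of \cite[Theorem 4.1]{VPS} lies between $A_b(n,d,q)$ and the Sphere-Packing Bound, so it is asymptotically exact as well. For $j\geq1$, equality in \eqref{sp} is impossible, because $B_b(n,t)$ is greater than $1$ and coprime to $q$.
\end{remark}

\section{Bounds on code size beyond distance $3b$}\label{secbeyond}
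Outside the admissible range, the difference of two codewords may not consist of three pieces whose patterns cancel. We first show that this is costly for linear codes.

\begin{theorem}\label{loss}
Suppose that $q>2$ and $d\geq3b+1$, or that $q=2$ and $d\geq 3b+2$. Put $c_p=\ln p/\ln\Gamma_p>1$. Then
$$r_b(n,d,q)\geq c_p\log_q n-O(1).$$
If also $d\leq4b$, then every linear code $C$ with $d_b(C)\geq d$ has density $O(n^{1-c_p})$.
\end{theorem}
\begin{proof}
Let $h_0,\dots,h_{n-1}\in\F_q^r$ be the columns of a parity-check matrix. If $q>2$, fix $\kappa\in\F_q\setminus\{0,-1\}$ and take the triples $(h_i,\kappa h_i,-(1+\kappa)h_i)$. If $q=2$, take the triples $(h_{2i},h_{2i+1},h_{2i}+h_{2i+1})$ for $0\leq i<\lfloor n/2\rfloor$. Each triple sums to zero. A zero sum whose three indices are not all equal would give a nonzero codeword of $b$-symbol weight at most $3b$ in the first case, and at most $3b+1$ in the second. So Lemma \ref{slice} applies to $\F_q^r$ as a vector space over $\F_p$, and it gives $\lfloor n/2\rfloor\leq 3q^{r/c_p}$. The last assertion follows from $B_b(n,t)=O(n)$.
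\end{proof}

Together with Theorem \ref{linear}, this gives the following.

\begin{corollary}
Let $2b<d\leq4b$. There are linear codes over $\F_q$ of unbounded length, with minimum $b$-symbol distance at least $d$ and density tending to $1$, if and only if $d$ is admissible.
\end{corollary}

The two constructions below share one device. Let $\mathcal R$ be $\Z$ or $\F_2$, let $G$ be an $\mathcal R$-module, and let $T>3d$. Let $U$ be a finite set with maps $g_0,\dots,g_{T-1}:U\to G$. For $f\in\mathcal R^T$, write $g_f=\sum_a f(a)g_a$.

Suppose that $n+T\leq|U|^{T-3d}$. From a de Bruijn sequence, take a string $(s_l)_{-T<l<n}$ over $U$ whose substrings of length $T-3d$ are distinct. For $0\leq i<n$, define a column $h_i\in\mathcal R^T\times G^T$ as follows. Its first part is the unit vector with index $i\bmod T$. For each $l$ with $i-T<l\leq i$, its second part has the entry $g_{i-l}(s_l)$ in coordinate $l\bmod T$.

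\begin{lemma}\label{lift}
Let $1\leq k\leq3$, and let $z_1,\dots,z_k\in\mathcal R^n$ be nonzero words with disjoint supports, each lying in an interval of $d$ positions that does not wrap around. Suppose that $z=\sum_v z_v$ satisfies $\sum_i z(i)h_i=0$. Then there are translates $f_1,\dots,f_k\in\mathcal R^T$ of $z_1,\dots,z_k$, and elements $u_1,\dots,u_k\in U$ that are not all equal, such that
$$\sum_v f_v=0\qquad\text{and}\qquad\sum_v g_{f_v}(u_v)=0.$$
\end{lemma}
\begin{proof}
Regard the $z_v$ as finitely supported functions on $\Z$. The first part of the columns shows that $z$ sums to zero on each residue class modulo $T$. So the support of each $z_v$ shares a residue with the support of another one. A graph on at most three vertices with no isolated vertex is connected. Hence there are multiples $\tau_v$ of $T$ such that all the translates $\tilde z_v(i)=z_v(i+\tau_v)$ are supported in one interval $[i_0,i_0+3d)$. As $3d<T$, we get $\sum_v\tilde z_v=0$. The $\tau_v$ are not all equal, because $z\neq0$.

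Let $i_0+3d-T\leq l\leq i_0$, so that this interval lies in $[l,l+T)$. Put $f_v(a)=\tilde z_v(l+a)$ for $0\leq a<T$. Then $\sum_v f_v=0$, and coordinate $l\bmod T$ of the second part gives
$$\sum_v g_{f_v}(s_{l+\tau_v})=0.$$
There are more than $T-3d$ consecutive values of $l$. Since the substrings of that length are distinct, the elements $u_v=s_{l+\tau_v}$ are not all equal for some $l$.
\end{proof}

\begin{theorem}\label{nonlinear}
For $2b<d\leq4b$, we have $A_b(n,d,q)=q^n/n^{1+o(1)}$.
\end{theorem}
\begin{proof}
By \eqref{sp}, only the lower bound is needed. Identify the alphabet with $\{0,\dots,q-1\}\subset\Z$, which does not affect distances. Fix $T>3d$. Take $U\subseteq\{1,\dots,N\}$ from Lemma \ref{behrend} with $A=q^T$, where $N=n^{1/(T-3d)+o(1)}$ is chosen so that $n+T\leq |U|^{T-3d}$. Define the columns $h_i$ from $\mathcal R=G=\Z$ and $g_a(u)=q^au$.

Classify the words $c$ whose first $d$ symbols are zero by the value of $\sum_i c(i)h_i$, with the first part reduced modulo $3dq$ and the second modulo $3dq^TN$. There are $O_T(N^T)$ classes. Let $C$ be the largest.

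Suppose that two distinct words of $C$ are at distance less than $d$. Their integer difference $z$ has at most three pieces, each within $d$ positions, and no piece wraps around. Every coordinate of $\sum_i z(i)h_i$ is smaller in absolute value than its modulus, so this sum is zero. Take $f_v$ and $u_v$ from Lemma \ref{lift}. The entries of $f_v$ are less than $q$ in absolute value, so $a_v=\sum_a f_v(a)q^a$ satisfies $0<|a_v|<q^T$. We obtain $\sum_v a_v=\sum_v a_vu_v=0$ with the $u_v$ not all equal. This is impossible for two pieces, and for three it contradicts the choice of $U$.

Hence $A_b(n,d,q)\geq q^n/n^{T/(T-3d)+o(1)}$, and we let $T\to\infty$.
\end{proof}

For binary linear codes we need maps with two properties. For a single $a$, property (G1) below says that we have a tricolored sum-free set, as in \cite{CW,FK}. We apply the hashing of \cite{CW} along walks in order to obtain it for all $a$ at once, together with (G2).

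\begin{lemma}\label{walks}
Fix $T\geq2$, and let $m\to\infty$ through multiples of $2^T$. There are a set $U$ with $|U|\geq\Gamma_2^{\,3m-o(m)}$ and maps $g_0,\dots,g_{T-1}:U\to\F_2^{3m}$ such that
\begin{enumerate}
\item[(G1)] for $0\leq a<T-1$, the equation $g_a(u)+g_{a+1}(u')=g_a(u'')+g_{a+1}(u'')$ implies $u=u'=u''$;
\item[(G2)] $g_f$ is injective for every nonzero $f\in\F_2^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $N=\binom{3m}{m}=\Gamma_2^{\,3m-o(m)}$ and $E=\binom{2m}{m}$. A \emph{walk} is a sequence $X=(X_0,\dots,X_{T-1})$ of $m$-subsets of $\{1,\dots,3m\}$ in which consecutive sets are disjoint. There are $NE^{T-1}$ walks. Let $g_a(X)$ be the indicator vector of $X_a$. The set $U$ will consist of walks.

Consider the Markov chain $\xi\in\F_2^T$ in which $\Pr[\xi(0)=1]=1/3$, a one is followed by a zero, and a zero is followed by a fair coin. Each entry equals one with probability $1/3$. Call a walk \emph{balanced} if every membership pattern $v\in\F_2^T$ is taken by exactly $3m\Pr[\xi=v]$ of the $3m$ points. The entropy of $\xi$ is $\log_2\Gamma_2+2(T-1)/3$ bits. By the usual estimate for multinomial coefficients, the number $N_0$ of balanced walks satisfies
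$$N_0\geq NE^{T-1}2^{-o(m)}.$$

For $f\neq0$ we have $1/3\leq\Pr[f\cdot\xi=1]\leq2/3$. To see this, let $a$ be the last index with $f(a)=1$. The case $a=0$ is clear. If $a\geq1$, then $f\cdot\xi$ is a fair coin conditionally on $\xi(a-1)=0$, an event of probability $2/3$. So for balanced $X$, the Hamming weight of $g_f(X)$ lies between $m$ and $2m$, and its orbit under permutations of the points has at least $N$ elements. By symmetry,
\begin{equation}\label{fibre}
\text{at most $E^{T-1}$ walks $X'$ satisfy $g_f(X')=g_f(X)$.}
\end{equation}

Choose a prime $Q$ with $2E\leq Q\leq4E$. Lemma \ref{behrend}, applied to the positive integers below $Q/2$, gives a set $B\subset\F_Q$ without nonconstant three-term progressions, of size $\eta Q$ with $\eta=2^{-o(m)}$. For each $0\leq a<T-1$, choose $\rho_a\in\F_Q^{3m}$ and $\kappa_a,\kappa_a'\in\F_Q$ uniformly and independently. Write $\rho_a(Y)$ for the sum of the entries of $\rho_a$ over a set $Y$. A pair $(Y,Z)$ of disjoint $m$-sets is \emph{kept at step $a$} if
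\begin{enumerate}[(1)]
\item $\rho_a(Y)+\kappa_a=\rho_a(Z)+\kappa_a'\in B$, and
\item $\rho_a(Y')\neq\rho_a(Y)$ for every $m$-subset $Y'\neq Y$ of $Y\cup Z$.
\end{enumerate}
Condition (1) has probability $\eta/Q$ and is independent of $\rho_a$. Condition (2) has probability at least $1-E/Q\geq1/2$. If two different pairs $(Y,Z)$ and $(Y',Z')$ are both kept, then $\rho_a$ satisfies the nontrivial linear equation $\rho_a(Y)-\rho_a(Z)=\rho_a(Y')-\rho_a(Z')$. So both are kept with probability at most $\eta/Q^2$.

A balanced walk \emph{survives} if $(X_a,X_{a+1})$ is kept at step $a$ for every $a$. The expected number of survivors is at least
$$V=N_0\Big(\frac{\eta}{2Q}\Big)^{T-1}\geq N2^{-o(m)}.$$
A \emph{conflict} is an ordered pair of distinct survivors on which some $g_f$ with $f\neq0$ agrees. Fix a balanced walk $X$. For another walk $X'$, let $J$ be the set of steps at which the two walks use the same pair. Both survive with probability at most $(\eta/Q)^{T-1}Q^{-(T-1-|J|)}$. For a given nonempty $J$, there are at most $E^{T-1-|J|}$ walks $X'$, as one sees by extending from a shared pair in both directions. For $J=\emptyset$, at most $2^TE^{T-1}$ walks can conflict with $X$, by \eqref{fibre}. Since $E\leq Q$, the expected number of conflicts is at most
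$$2^{T+1}N_0(\eta/Q)^{T-1}=4^TV.$$
Retain each survivor independently with probability $\beta=4^{-T}/2$, and then delete one walk from each remaining conflict. The expected number of walks left is at least $\beta V-\beta^24^TV=\beta V/2$. Fix an outcome with at least this many, and let $U$ be the set of walks left. It has the required size and satisfies (G2).

Finally, suppose that $X,X',X''\in U$ satisfy the equation in (G1). Its right-hand side has Hamming weight $2m$, so $X_a$ and $X'_{a+1}$ are disjoint and have union $X''_a\cup X''_{a+1}$. Let $y,y',y''\in B$ be the values in (1) for the three walks at step $a$. Then
$$y+y'=\rho_a(X_a)+\kappa_a+\rho_a(X'_{a+1})+\kappa_a'=2y'',$$
so $y=y''$. Condition (2) for $X''$ gives $X_a=X''_a$, and therefore $X'_{a+1}=X''_{a+1}$. By (G2), $X=X'=X''$.
\end{proof}

\begin{theorem}\label{exact}
For every fixed $b\geq2$,
$$\lim_{n\to\infty}\frac{r_b(n,3b+2,2)}{\log_2n}=\frac{1}{\log_23-2/3}=1.0889\ldots.$$
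\end{theorem}
\begin{proof}
The constant is $c_2=1/\log_2\Gamma_2$, so the lower bound is Theorem \ref{loss}. For the upper bound, let $d=3b+2$ and fix $T>3d$. Take $U$ and the $g_a$ from Lemma \ref{walks}, with $m$ the least multiple of $2^T$ for which $n+T\leq|U|^{T-3d}$. Define the columns $h_i$ from $\mathcal R=\F_2$ and $G=\F_2^{3m}$. Let $C$ be the linear code of all words $c$ whose first $d$ symbols are zero and which satisfy $\sum_i c(i)h_i=0$. Its redundancy is at most
$$d+T+3mT\leq\Big(\frac{T}{T-3d}\,c_2+o(1)\Big)\log_2n.$$

Suppose that $z\in C$ and $0<w_b(z)\leq3b+1$. No piece of $z$ wraps around, so Lemma \ref{lift} applies to its $k\leq3$ pieces. The relation $\sum_v f_v=0$ excludes $k=1$. If $k=2$, then $f_1=f_2\neq0$, and we contradict (G2). If $k=3$, then $e_1+e_2+e_3\leq1$ by \eqref{pieces}. Since the $f_v$ sum to zero, they are two adjacent unit vectors and their sum, and we contradict (G1). Hence $d_b(C)\geq3b+2$, and we let $T\to\infty$.
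\end{proof}

\begin{example}
For binary symbol-pair codes, Theorem \ref{main} gives
$$A_2(n,5,2)\sim A_2(n,6,2)\sim\frac{2^n}{n},\qquad A_2(n,7,2)\sim\frac{2^{n-1}}{n}.$$
At the next distance, $A_2(n,8,2)=2^n/n^{1+o(1)}$ by Theorem \ref{nonlinear}, while the largest linear code has only $2^n/n^{1.0889\ldots+o(1)}$ codewords by Theorem \ref{exact}. Similarly, $A_3(n,8,2)\sim 2^n/n$ and $A_3(n,10,2)\sim 2^{n-1}/n$.
\end{example}

\section*{Conclusion}
For a fixed finite field and fixed $b\geq2$, we have determined $A_b(n,d,q)$ up to a factor $1+o(1)$ when $2b<d\leq3b$, and when $q=2$ and $d=3b+1$. In this range the Sphere-Packing Bound cannot be improved by any constant factor. At the remaining distances up to $4b$, its exponent is attained by nonlinear codes and by no family of linear codes.

Three questions remain open. We do not know whether the best density of nonlinear codes tends to zero at the distances $3b<d\leq4b$ that are not admissible. At those distances, we know the exact exponent for linear codes only when $q=2$ and $d=3b+2$. Finally, the proof of Theorem \ref{main} uses the field structure of the alphabet, and it does not cover alphabet sizes that are not prime powers.

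\end{document}
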